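# Sharp Generalization Error Bounds for Classification from Positive, Negative, and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai et al. (2017) bounded the generalization error of semi-supervised classifiers built from positive, negative, and unlabeled data, without distributional assumptions. Their confidence term is of order $1/\sqrt{n_P}+1/\sqrt{n_N}+1/\sqrt{n_U}$, however accurate the classifier is. In this paper, we replace it, under the same assumptions, by terms that shrink with the risk and reach order $1/n$. We first localize the bound for the existing risk estimators, and then obtain smaller bounds from two new estimators. The first can be polynomially better than every bound that uses only two of the three data sets. The second uses unlabeled data to remove logarithmic factors that no supervised bound can avoid. Finally, we prove a lower bound for arbitrary data-dependent bounds. For a fixed class-prior, it matches our results up to constants, except in one regime of sample sizes where one logarithm remains.

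## 1 Introduction

Unlabeled data are drawn from a mixture of the two classes, so they can be used to evaluate the risk when the class-prior is known. This observation underlies unbiased learning from positive and unlabeled (PU) data (du Plessis et al., 2014, 2015; Niu et al., 2016). Sakai et al. (2017) mixed the PU risk with its mirror image (NU) and with the supervised (PN) risk. They proved generalization error bounds for these mixtures, uniformly over bounded hyperplanes.

Those bounds decay as inverse square roots of the sample sizes. Hirose et al. (2026) recently enlarged the family of estimators and gave a variance-sensitive bound. It assumes infinitely many unlabeled samples and involves the largest variance over a cover of the class, so it too has order $n^{-1/2}$. Faster PU *learning* rates are known for VC classes under realizability or noise conditions (Liu et al., 2002; Coudray et al., 2022; Mansouri and Ben-David, 2025).

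In supervised classification, bounds that improve with the risk need no such conditions. Srebro et al. (2010) proved them for smooth losses, with polylogarithmic overhead. For large-margin hyperplanes, Larsen and Schalburg (2025) found the exact order, including the logarithms, matching a lower bound of Grønlund et al. (2020).

In this paper, we ask how small a bound can be when all three data sets are available. Our contributions are as follows.

- We prove a risk-dependent bound for the estimators of Sakai et al. Up to a universal constant, its confidence term is never larger than theirs (Theorem 1).
- We give two estimators with smaller bounds. One pays for model complexity only through the *median* of three effective sample sizes. The other beats the optimal supervised order (Theorem 2).
- We prove a lower bound that applies to every statistic (Theorem 4).

For example, take equal class-priors, $n_P=n_N=n\le n_U$, norm bound $B$, and a fixed confidence level. For classifiers of small risk $r$, the best possible confidence term has exactly the order
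$$
\sqrt{\frac{rB^2}{n}}+\frac{B^2}{n}+\sqrt{\frac{rB^2\ln(e+1/r)}{n_U}}+\frac{B^2\ln(e+n_U/B^2)}{n_U}\qquad(n\ge B^2\ge 25).
$$
The term of Sakai et al. has order $B/\sqrt n$.

## 2 Background

In this section, we fix the notation and recall the bounds to be improved.

### 2.1 Notation

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have class-conditional distributions $p_P,p_N$ and known class-priors $\theta_P,\theta_N>0$. We observe three independent i.i.d. samples, of sizes $n_P,n_N,n_U\ge1$, from $p_P$, $p_N$, and $\theta_Pp_P+\theta_Np_N$. Expectations under these distributions are $\mathrm E_P,\mathrm E_N,\mathrm E_U$, and sample averages carry a hat.

The function class is
$$\mathcal G=\{g(x)=\langle w,\phi(x)\rangle:\|w\|\le C_w\},\qquad \phi:\mathbb R^d\to\mathbb R^b,\quad\|\phi(x)\|\le C_\phi .$$
After rescaling, $\|\phi\|\le1$ and $\|w\|\le B:=C_wC_\phi$. Enlarging the class if necessary, we take $B\ge1$. We use the truncated squared loss
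$$\ell(z)=\min\{1,(1-z)_+\}^2,$$
which is $4\ell_{\mathrm{TS}}$ in the notation of Sakai et al. The risk $R(g)=\mathrm E[\ell(yg(x))]$ dominates the misclassification rate $I(g)$. We write $R^*=\min_{\mathcal G}R$ and $\theta=\min\{\theta_P,\theta_N\}$. For a failure probability $\delta\in(0,1)$, we write $t=\ln(e/\delta)$.

The *effective sample sizes* are $m_P=n_P/\theta_P$, $m_N=n_N/\theta_N$, and $n_U$. Put
$$m_L=\min\{m_P,m_N\},\quad m_H=\max\{m_P,m_N\},\quad \bar m=\max\{m_L,n_U\},\quad m=\min\{\bar m,m_H\}.$$
Thus $m$ is the median of $m_P,m_N,n_U$. The letters $c,C,C'$ denote positive universal constants that may change between occurrences.

### 2.2 PN, PU, and NU Risks

The three basic unbiased estimators of $R(g)$ are
$$
\begin{aligned}
\hat R_{PN}(g)&=\theta_P\hat{\mathrm E}_P[\ell(g)]+\theta_N\hat{\mathrm E}_N[\ell(-g)],\\
\hat R_{PU}(g)&=\theta_P\hat{\mathrm E}_P[\ell(g)-\ell(-g)]+\hat{\mathrm E}_U[\ell(-g)],\\
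\hat R_{NU}(g)&=\theta_N\hat{\mathrm E}_N[\ell(-g)-\ell(g)]+\hat{\mathrm E}_U[\ell(g)].
\end{aligned}
$$
For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, let
$$\hat R^{\alpha,\beta}=(1-\alpha-\beta)\hat R_{PN}+\alpha\hat R_{PU}+\beta\hat R_{NU}.$$
The edges of this triangle are the PNPU, PNNU, and PUNU risks. For a point on an edge, Theorem 2 of Sakai et al. states that, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$
I(g)\le\hat R^{\alpha,\beta}(g)+\big(4B+\sqrt{2\ln(4/\delta)}\big)\,\chi(1-\beta,1-\alpha,\alpha+\beta),\tag{1}
$$
where $\chi(c_P,c_N,c_U)=c_P\theta_P/\sqrt{n_P}+c_N\theta_N/\sqrt{n_N}+c_U/\sqrt{n_U}$. Their Theorem 1 is the analogous statement for twice the ramp loss $\ell_R$.

## 3 Risk Estimators Based on a Preliminary Classifier

In this section, we define two estimators. Each first learns a classifier and then uses it to cancel sampling noise.

### 3.1 Anchored Risk

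The error of $\hat R_{PU}(g)$ contains the fluctuation of the fraction of positives hidden in the unlabeled data. This part does not vanish when $R(g)=0$. However, it is the same for all $g$, so it can be measured at a single classifier.

Suppose $m_N\le m_P$, and let $\hat g$ minimize $\hat R_{PU}$ over $\mathcal G$. The *anchored risk* is
$$\hat R_{\mathrm A}(g)=\hat R_{PU}(g)-\hat R_{PU}(\hat g)+\hat R_{PN}(\hat g).$$
If $m_N>m_P$, we use NU in place of PU.

### 3.2 Reference Risk

We learn a classifier $h:\mathbb R^d\to\{\pm1\}$ from the first $\lfloor n_P/2\rfloor$ positive and $\lfloor n_N/2\rfloor$ negative samples, by the voting procedure of Lemma 8. Let primes denote averages over the remaining labeled samples. The *reference risk* is
$$\hat R_{\mathrm{Ref}}(g)=\hat{\mathrm E}_U[\ell(hg)]+\theta_P\hat{\mathrm E}'_P[\ell(g)-\ell(hg)]+\theta_N\hat{\mathrm E}'_N[\ell(-g)-\ell(hg)].$$
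This correction of pseudo-labels is the one used in prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). Our point is that, with a suitable $h$, it changes the order of a uniform bound.

## 4 Theoretical Analyses

We state the upper bounds first, then the lower bound, and then compare them. The proofs are in Appendix A.

### 4.1 Generalization Error Bounds

For $r\ge0$ and real $n>0$, define
$$
\Gamma_n(r)=\sqrt{\frac{r\,(B^2\ln(e+1/r)+t)}{n}}+\frac{B^2\ln(e+n/B^2)+t}{n},\qquad
\Gamma^\circ_n(r)=\sqrt{\frac{r(B^2+t)}{n}}+\frac{B^2+t}{n},
$$
extended by continuity at $r=0$. The function $\Gamma_n$ is the supervised rate of Larsen and Schalburg (2025), and $\Gamma_n^\circ$ is the same rate without logarithms. Let also $\bar\Gamma_n=\min\{\Gamma_n,\sqrt{(B^2+t)/n}\}$.

We say that an estimator $\hat R$ *has confidence term* $F$ if, for every distribution with the given class-prior, with probability at least $1-\delta$,
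$$
I(g)\le R(g)\le\hat R(g)+C\,F(\hat R(g)_+)\le R(g)+C'F(R(g))\qquad\text{for all }g\in\mathcal G.\tag{2}
$$
The third expression is computed from the data. The last inequality limits how loose it can be.

**Theorem 1.** *The estimator $\hat R^{\alpha,\beta}$ has confidence term*
$$
F_{\alpha,\beta}(r)=(1-\beta)\theta_P\bar\Gamma_{n_P}\!\Big(\frac r{\theta_P}\Big)+(1-\alpha)\theta_N\bar\Gamma_{n_N}\!\Big(\frac r{\theta_N}\Big)+(\alpha+\beta)\bar\Gamma_{n_U}(r)+|\alpha-\beta|\sqrt{\frac{\theta t}{n_U}} .
$$
*Moreover, (2) holds for all $(\alpha,\beta)$ simultaneously.*

We always have $F_{\alpha,\beta}\le2\sqrt{B^2+t}\,\chi(1-\beta,1-\alpha,\alpha+\beta)$. Hence Theorem 1 implies (1) up to a constant in the confidence term. When the empirical risk is near zero, every term involving $B$ decays as $(\ln n)/n$. The mixing weights may also be chosen from the data.

The ramp-loss bounds of Sakai et al. are covered as well. Any two of the three coefficients in each of their $\chi$ sum to at least one. So $\chi$ is at least the median of $\theta_P/\sqrt{n_P}$, $\theta_N/\sqrt{n_N}$, and $1/\sqrt{n_U}$, while the best corner of the triangle has $\chi$ at most twice this median. Since $\ell\le2\ell_R$, our bound at that corner is at most twice the ramp risk plus a constant times their confidence term.

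**Theorem 2.**

*(a) If $n_U\ge m_L$, then $\hat R_{\mathrm A}$ has confidence term $\Gamma_m(r)+\sqrt{rt/m_L}+t/m_L$.*

*(b) $\hat R_{\mathrm{Ref}}$ has confidence term $\Gamma^\circ_{m_L}(r)+\Gamma_{n_U}(r)$.*

In (a), the smallest sample appears only in terms free of $B$. In (b), all logarithmic factors are charged to the unlabeled data.

To compare arbitrary bounds, call a nondecreasing function $F\ge0$ *attainable* if there is a statistic $\mathcal B(g)$, possibly randomized, with the following property. For every distribution with the given class-prior, with probability at least $1-\delta$,
$$I(g)\le\mathcal B(g)\le R(g)+F(R(g))\qquad\text{for all }g\in\mathcal G.\tag{3}$$
Define
$$
\Xi(r)=\min\Big\{\sqrt{\frac{rt}{m_L}}+\frac t{m_L},\ \sqrt{\frac{\theta t}{n_U}}\Big\},\qquad
\Lambda=\min\big\{\Gamma_m+\Xi,\ \Gamma^\circ_{m_L}+\Gamma_{\bar m}\big\}.
$$

**Corollary 3.** *The function $C\Lambda$ is attainable. In addition, each of the following holds with probability at least $1-\delta$.*

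- *Among $\hat R_{PN},\hat R_{PU},\hat R_{NU}$, take the one that omits the smallest effective sample. Its minimizer has $I\le R^*+C\,\Gamma_m(R^*)$.*
- *The minimizer of $\hat R_{\mathrm{Ref}}$ has $I\le R^*+C\,\Gamma^\circ_{m_L}(R^*)+C\,\Gamma_{n_U}(R^*)$.*

### 4.2 Lower Bound

Grønlund et al. (2020) bound from below the gap between the error and the empirical margin loss. Here we need a statement that covers every possible use of the three data sets.

**Theorem 4.** *Let $B\ge5$, $\delta\le1/50$, and $b\ge CB^2m$. There is a feature map $\phi$ for which every attainable $F$ satisfies*
$$F(r)\ge c\,\min\big\{\theta,\ \Gamma^\circ_m(r)+\theta\,\Gamma_{\theta\bar m}(r/\theta)+\Xi(r)\big\}\qquad\text{for all }0\le r\le\theta/100 .$$

The middle term is $\Gamma_{\bar m}(r)$ with an extra factor $\theta$ inside its logarithms, so it is at least $\Gamma_{\bar m}(r)/\ln(e/\theta)$. Now fix the class-prior. In the range of Theorem 4, $\min\{1,\Lambda\}$ is optimal up to constants, jointly in $n_P,n_N,n_U,B,r,\delta$, in each of two cases:

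- the labeled data are balanced, $m_H=O(m_L)$, with $n_U$ arbitrary, since then $m\asymp m_L$;
- $n_U=O(m_H)$, with arbitrary imbalance, since then $m\asymp\bar m$.

In the remaining regime, $m_L\ll m_H\ll n_U$, the upper and lower bounds differ by at most a factor $O(\ln(e+m/B^2))$. We do not close this gap.

### 4.3 Two vs. Three Data Sets

Let $\theta_P=1/2$ and fix $\delta\le 1/50$. Theorem 4 applies to a bound that ignores a data set if we set the size of that set to one.

**Unlabeled data improve the order.** Let $n_P=n_N=n\ge B^2$. Without unlabeled data, the optimal confidence term has order $\Gamma_n$. With them it drops to $\Gamma_n^\circ$. An unlabeled sample of size $n\ln(e+n/B^2)$ suffices for this, and this order is necessary at $r=0$. By contrast, the confidence term in (1) stays of order at least $B/\sqrt n$ for every $n_U$.

**Three data sets can be polynomially better than any two.** Let $n_P=n_U=n$, $n_N=n^{3/4}$, $B^2=n^{1/4}$, and $r=0$.

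| Bound | Confidence term |
|---|---|
| Sakai et al. (2017), best mixing weight | $\Theta(n^{-3/8})$ |
| Any bound using two of the data sets | $\Omega(n^{-1/2})$ |
| Anchored risk (optimal) | $\Theta(n^{-3/4}\ln n)$ |

## 5 Conclusions

We sharpened the generalization error bounds for classification from positive, negative, and unlabeled data. For a fixed class-prior, the new bounds have optimal order except possibly for one logarithm in one regime. In particular, unlabeled data reduce the order of the best possible bound without any distributional assumption.

The results are statistical. The constants are not optimized, minimizing the truncated loss is non-convex, and the procedure of Lemma 8 may take exponential time. Efficient versions and the case of an unknown class-prior are left for future work.

## A Proofs of Theorems

We use symmetrization, contraction, Gaussian comparison, and Gaussian concentration in their standard forms (Ledoux and Talagrand, 1991). We also use two further published results.

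- **Dual Sudakov inequality** (ibid., Section 3.3). Let $\|\cdot\|_*$ be a norm on a Euclidean space and $G$ a standard Gaussian vector. The Euclidean ball of radius $a$ has an $\epsilon$-net in $\|\cdot\|_*$ of size at most $\exp(C(a\,\mathrm E\|G\|_*/\epsilon)^2)$.
- **Talagrand's inequality** (Bousquet, 2002). For $n$ i.i.d. samples, let $D=\sup_f|\hat{\mathrm E}f-\mathrm Ef|$ over a separable class with $|f|\le1$ and $\mathrm Ef^2\le v$. Then $D\le C(\mathrm ED+\sqrt{vu/n}+u/n)$ with probability at least $1-e^{-u}$.

Each upper bound intersects a bounded number of events. Dividing $\delta$ among them changes $t$ by a constant factor, and we do so without comment.

### A.1 Proof of Theorem 1

Call a nondecreasing $F\ge0$ *regular* if
$$F(\lambda r)\le\sqrt\lambda\,F(r)\quad(\lambda\ge1),\qquad F(r)\le C\big(\sqrt{rF(0)}+F(0)\big).$$
The function $r\ln(e+1/r)$ is increasing and concave. Treating $r\ge B^2/n$ and $r<B^2/n$ separately gives
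$$\Gamma_n(r)\le\sqrt{r\Gamma_n(0)}+2\Gamma_n(0),$$
so $\Gamma_n$ is regular. Constants and the functions $\sqrt{ra}+a$ are also regular. Regularity is preserved by minima, by sums of boundedly many terms, and by the maps $F\mapsto aF$ and $F\mapsto aF(\cdot/a)$ for $0<a\le1$. Hence all confidence terms in Theorems 1 and 2 are regular. Note also that $\Gamma_n$ decreases in $n$, and that $a\Gamma_n(r/a)\le\Gamma_{n/a}(r)$ for $0<a\le1$.

For a regular $F$ and a constant $A\ge1$, we have
$$AF(r)\le r/2+C_AF(0),\qquad F(A(r+u))\le C_A(F(r)+u).\tag{4}$$
The first inequality is AM–GM. The second follows from the first and from $F(A(r+u))\le\sqrt{2A}\max\{F(r),F(u)\}$.

**Lemma 5.** *Let $F$ be regular. Suppose that $|\hat R(g)-R(g)-\xi|\le CF(R(g))$ for all $g\in\mathcal G$, where $\xi$ does not depend on $g$. Then a minimizer $\hat g$ of $\hat R$ satisfies*
$$R(\hat g)\le3R^*+C'F(0)\quad\text{and}\quad R(\hat g)\le R^*+C'F(R^*).$$
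*If $\xi=0$, the inequalities (2) hold.*

*Proof.* We have $R(\hat g)\le R^*+CF(R^*)+CF(R(\hat g))$. The two parts of (4) give the two claims in turn. If $\xi=0$, the first part of (4) gives $R\le2\hat R_++CF(0)$ and $\hat R_+\le2R+CF(0)$. By the second part, $F(R)$ and $F(\hat R_+)$ are within constant factors of each other, which yields (2). ∎

The main technical step concerns squares of Lipschitz functions, a class of losses that Zhou et al. (2023) studied for Gaussian data. Step 1 below is a version of Talagrand's use of convexity in chaining (Talagrand, 2014, Section 4.1).

**Lemma 6.** *For $i\le n$, let $\|\phi_i\|\le1$ and let $\psi_i:\mathbb R\to[0,1]$ be 1-Lipschitz. For $r>0$, let*
$$T=\Big\{w:\|w\|\le B,\ \tfrac1n\textstyle\sum_i\psi_i(\langle w,\phi_i\rangle)^2\le r\Big\}.$$
*For independent standard Gaussians $G_i$,*
$$\mathrm E\sup_{w\in T}\Big|\frac1n\sum_iG_i\,\psi_i(\langle w,\phi_i\rangle)^2\Big|\le C\omega(r),\qquad\omega(r):=B\sqrt{\frac{r\ln(e+1/r)}n}.$$

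*Proof.* We may assume $r\le1$. The variable at any fixed $w\in T$ has standard deviation at most $\sqrt{r/n}$. By symmetry, it therefore suffices to bound the supremum without absolute values.

We work in the span of the $\phi_i$. On $\mathbb R^n$, operations are coordinatewise and $\|a\|_q=(n^{-1}\sum_i|a_i|^q)^{1/q}$. Put
$$\psi(w)=(\psi_i(\langle w,\phi_i\rangle))_i,\quad \nu=4+2\log_2(1/r),\quad\|u\|_*=\|(\langle u,\phi_i\rangle)_i\|_\nu,\quad\epsilon_j=4^{-j}.$$
Gaussian moments give $\mathrm E\|G\|_*\le\sqrt\nu$. So for integers $j,k\ge1$, the Euclidean ball of radius $\epsilon_j\sqrt k$ has an $\epsilon_j/4$-net $N_{j,k}$ in $\|\cdot\|_*$ of size at most $e^{C\nu k}$. Fix these nets.

*Step 1: coding $w$.* Fix $w\in T$ and set $w_0=0$. Given $w_{j-1}$, let $\rho_j$ be its Euclidean distance to $\{u:\|u-w\|_*\le\epsilon_{j+1}\}$, and let $k_j=\lfloor\rho_j^2/\epsilon_j^2\rfloor+1$. We can choose $v_j\in N_{j,k_j}$ such that the convex set
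$$K_j=\{u:\|u-w_{j-1}-v_j\|_*\le\epsilon_j/2\}$$
contains $w$. Let $w_j$ be the Euclidean projection of $w_{j-1}$ onto $K_j$. Then
$$\|w-w_j\|_*\le\epsilon_j,\qquad\|w_j-w_{j-1}\|^2\le\|w-w_{j-1}\|^2-\|w-w_j\|^2 .$$
The first inequality, at level $j+1$, gives $\rho_j\le\|w_{j+1}-w_{j-1}\|$. The second then gives $\sum_j\rho_j^2\le4B^2$.

The *code* $(k_l,v_l)_{l\le j}$ determines $w_0,\dots,w_j$. Its *length* $\lambda_j=k_1+\dots+k_j$ satisfies
$$\sum_{j\ge1}\epsilon_j^2\lambda_j=\tfrac{16}{15}\sum_{j\ge1}\epsilon_j^2k_j\le5B^2.\tag{5}$$
Over all levels, there are at most $2^\lambda e^{C\nu\lambda}$ codes of length $\lambda$.

*Step 2: expanding the square.* Write $\psi=\psi(w)$. Set $a^0=o^0=0$, and for $j\ge1$ set
$$a^j=(\psi(w_j)-3\epsilon_j)_+,\qquad o^j_i=(|\langle w-w_j,\phi_i\rangle|-2\epsilon_j)_+ .$$
We have $\|o^j\|_4^4\le(2\epsilon_j)^{4-\nu}\epsilon_j^\nu=r^2\epsilon_j^4$. By the Lipschitz property, for all $j\ge0$,
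$$0\le a^j\le(\psi-\epsilon_j)_++o^j,\qquad|a^j-\psi|\le5\epsilon_j+o^j.$$
For $j\ge1$, let
$$\Delta^j=a^j-a^{j-1},\qquad H^j=2\psi-a^j-a^{j-1},\qquad O^j=o^j+o^{j-1}.$$
Since $\Delta^jH^j=(\psi-a^{j-1})^2-(\psi-a^j)^2$ and $a^j\to\psi$, we have $\psi^2=\sum_{j\ge1}\Delta^jH^j$. The bounds above give
$$|\Delta^j|\le25\epsilon_j\mathbf 1[\psi>\epsilon_j]+O^j,\qquad|H^j|\le25\epsilon_j+O^j,\qquad\|O^j\|_4\le5\epsilon_j\sqrt r .$$

Let $q_j$ be the fraction of coordinates with $\psi>\epsilon_j$. Let $\kappa_j$ be the least integer power of two that is at least $q_j+r$. It lies in $[r,2]$, so it takes at most $\nu$ values. With $\tau_j=\epsilon_j\sqrt{\kappa_j}$, we obtain
$$\|\Delta^j\|_2\le C\tau_j,\qquad\|\Delta^jH^j\|_2\le C\epsilon_j\tau_j.\tag{6}$$
From $\sum_j\epsilon_j^2\mathbf 1[\psi>\epsilon_j]\le\frac{16}{15}\psi^2$ we also get
$$\sum_j\tau_j^2\le3r,\qquad\sum_j\tau_j\le C\sqrt{\nu r}.\tag{7}$$
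For the second sum, use Cauchy–Schwarz for $j\le\nu$ and $\tau_j\le\sqrt2\epsilon_j$ for $j>\nu$.

*Step 3: union bound.* A *cell* is the set of $w\in T$ that share a level-$j$ code and a value of $\kappa_j$. Within a cell, $a^j$, $a^{j-1}$, $\tau_j$, and $\lambda_j$ are fixed. For a nonempty cell, let $Z$ be the supremum over the cell of $n^{-1/2}\sum_iG_i\Delta^j_iH^j_i$.

The increments of this process are dominated by those of $2n^{-1/2}\sum_iG_i\Delta_i^j\langle w,\phi_i\rangle$. Gaussian comparison and (6) give
$$\mathrm EZ\le2B\|\Delta^j\|_2\le CB\tau_j.$$
Gaussian concentration and (6) give
$$\Pr\big[Z-\mathrm EZ>u\,\epsilon_j\tau_j\sqrt{\nu\lambda_j}\big]\le e^{-cu^2\nu\lambda_j}.$$
At most $e^{C\nu\lambda}$ cells have code length $\lambda$. Hence the supremum $W$ of $(Z-\mathrm EZ)_+/(\epsilon_j\tau_j\sqrt{\nu\lambda_j})$ over all cells has $\mathrm EW\le C$.

For every $w\in T$, (5), (7), and Cauchy–Schwarz now give
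$$\frac1{\sqrt n}\sum_iG_i\psi(w)_i^2\le\sum_j\big(CB\tau_j+W\epsilon_j\tau_j\sqrt{\nu\lambda_j}\big)\le CB\sqrt{\nu r}\,(1+W).$$
Take expectations and use $\nu\le C\ln(e+1/r)$. ∎

**Lemma 7.** *Let $f_g(x,y)=\psi(x,y,g(x))^2$, where $\psi$ takes values in $[0,1]$ and is 1-Lipschitz in its last argument. For $n$ i.i.d. samples from any distribution, with probability at least $1-\delta$,*
$$|\hat{\mathrm E}f_g-\mathrm Ef_g|\le C\,\bar\Gamma_n(\mathrm Ef_g)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* We localize as in Bartlett et al. (2005). Let $D_r$ be the largest deviation among $g$ with $\mathrm Ef_g\le r$, or zero if there is no such $g$. These $g$ all have $\hat{\mathrm E}f_g\le r+D_r$. Symmetrization, Lemma 6 applied conditionally on the sample, and concavity of $\omega$ give
$$\mathrm ED_r\le C\omega(r+\mathrm ED_r)\le C\omega(r)\sqrt{1+\mathrm ED_r/r}.$$
For $r\ge r_0:=(B^2/n)\ln(e+n/B^2)$, we have $\omega(r)\le r$. The display then forces $\mathrm ED_r/r\le C'$, and so $\mathrm ED_r\le C\omega(r)$.

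Apply Talagrand's inequality at each $r=2^{-k}\ge r_0$, $k\ge0$, with $v=r$ and $u=t+k$. The failure probabilities sum to less than $\delta$. Since $k\le2\ln(e+1/r)\le2\ln(e+n/B^2)$, we get $D_r\le C\Gamma_n(r)$ at all these levels.

Given $g$, take the least such level with $r\ge\mathrm Ef_g$. Then $r\le2(\mathrm Ef_g+\Gamma_n(0))$, and (4) bounds the deviation by $C\Gamma_n(\mathrm Ef_g)$. If $r_0>1$, this bound is trivial.

Finally, Lemma 6 gives $\mathrm ED_1\le C\omega(1)$ directly. Together with $D_1\le1$ and Talagrand's inequality, this yields $D_1\le C\sqrt{(B^2+t)/n}$. ∎

We now prove the theorem. Let $\zeta(z)=(1-|z|)_+^2$. Then
$$\ell(z)+\ell(-z)=1+\zeta(z),\qquad\zeta(z)\le\min\{\ell(z),\ell(-z)\}.$$
For the analysis, give each unlabeled point its hidden label $y$. Let $\xi$ be the fraction of positives among these points, minus $\theta_P$. We have
$$
\ell(g)-\ell(-g)=2\ell(g)-\zeta(g)-1,\qquad
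\ell(-g)=\mathbf 1[y=1]+\mathbf 1[y=1]\zeta(g)-y\,\ell(yg).
$$
Consequently,
$$\hat R_{PU}(g)-R(g)-\xi=\theta_P(\hat{\mathrm E}_P-\mathrm E_P)[2\ell(g)-\zeta(g)]+(\hat{\mathrm E}_U-\mathrm E_U)\big[\mathbf 1[y=1]\zeta(g)-y\ell(yg)\big].$$
The mirror identity holds for NU, with $-\xi$ in place of $\xi$.

Apply Lemma 7 to the following functions:

- on the positive data, $\ell(g)$ and $\zeta(g)$, whose means are at most $R(g)/\theta_P$;
- on the negative data, $\ell(-g)$ and $\zeta(g)$, whose means are at most $R(g)/\theta_N$;
- on the unlabeled data, $\mathbf 1[y=\sigma]\ell(yg)$ and $\mathbf 1[y=\sigma]\zeta(g)$ for $\sigma=\pm1$, whose means are at most $R(g)$.

On one event, for all $g,\alpha,\beta$, and with $r=R(g)$, we get
$$
|\hat R^{\alpha,\beta}(g)-r-(\alpha-\beta)\xi|\le C\Big[(1-\beta)\theta_P\bar\Gamma_{n_P}\big(\tfrac r{\theta_P}\big)+(1-\alpha)\theta_N\bar\Gamma_{n_N}\big(\tfrac r{\theta_N}\big)+(\alpha+\beta)\bar\Gamma_{n_U}(r)\Big].\tag{8}
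$$
Bernstein's inequality and $|\xi|\le1$ give $|\xi|\le C(\sqrt{\theta t/n_U}+\bar\Gamma_{n_U}(0))$. Thus $|\hat R^{\alpha,\beta}(g)-R(g)|\le CF_{\alpha,\beta}(R(g))$, and Lemma 5 completes the proof. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Part (a).** By symmetry, let $m_N=m_L$, so that $m=\min\{m_P,n_U\}$. Let $F$ be the claimed confidence term. By (8),
$$|\hat R_{PU}(g)-R(g)-\xi|\le C\Gamma_m(R(g))\qquad\text{for all }g.$$
Lemma 5 then gives $R(\hat g)\le3R^*+C\Gamma_m(0)$.

Consider $\hat R_{PN}(\hat g)-R(\hat g)$. By Lemma 7, the positive data contribute at most $C\Gamma_m(R(\hat g))$ in absolute value. The classifier $\hat g$ is independent of the negative data. So by Bernstein's inequality, these contribute at most $C(\sqrt{R(\hat g)t/m_N}+t/m_N)$.

The shift $\xi$ cancels in $\hat R_{\mathrm A}$. Therefore
$$|\hat R_{\mathrm A}(g)-R(g)|\le CF(R(g))+CF(R(\hat g))\le C'F(R(g)),$$
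where the last step uses (4) and $R^*\le R(g)$. Lemma 5 now gives (2).

**Part (b).** We need a reference classifier whose error bound has no logarithm. We combine the perceptron with the splitting of weighted experts, a device from Cesa-Bianchi et al. (1996) and Auer and Long (1999).

**Lemma 8.** *From the first halves of the labeled data, a randomized procedure constructs $h$ such that, with probability at least $1-\delta$,*
$$I(h)\le C\big(R^*+(B^2+t)/m_L\big).$$

*Proof.* Let $C_0$ be a large constant. If $n_P<C_0t$, take $h\equiv-1$. Its error is $\theta_P=n_P/m_P\le C_0t/m_L$. The case $n_N<C_0t$ is symmetric.

Otherwise, draw $J=\lceil m_L/8\rceil$ independent labels from the class-prior. Attach to each label the next unused sample of its class. The expected demands are at most $n_P/8+1$ and $n_N/8+1$. By Chernoff's bound, a half-sample runs out with probability at most $2e^{-t}$, in which case we output any $h$. Off this event, the stream coincides with an i.i.d. sequence from $p(x,y)$, which we now analyze.

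Maintain a weighted pool of vectors, starting from $v=0$ with weight one. A member $v$ predicts the sign of $\langle v,\phi(x)\rangle$. The classifier $h_j$ used in round $j$ is the weighted majority of the pool. All ties go to $+1$. When $h_j$ errs on $(x,y)$, replace each erring member $v$ by the two members $v$ and $v+y\phi(x)$, each with a quarter of its weight. Each mistake thus multiplies the total weight by at most $3/4$.

Let $g^*=\langle w^*,\phi\rangle$ attain $R^*$. Call a round *bad* if $yg^*(x)<1/2$, which has probability at most $4R^*$. By Chernoff's bound, the number of bad rounds is $N\le C(JR^*+t)$ with probability at least $1-e^{-t}$.

Follow the line of descent that, at each split, takes the updated child exactly when the round is not bad. After $u$ updates, its vector satisfies
$$u/2\le\langle v,w^*\rangle\le B\|v\|\le B\sqrt u,$$
so $u\le4B^2$. Its weight is therefore at least $4^{-4B^2-N}$. Comparing with the total weight, the pool makes at most $5(4B^2+N)$ mistakes.

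Let $X_j$ indicate a mistake in round $j$. Given the past, $e^{-X_j}$ has mean at most $e^{-I(h_j)/2}$. Markov's inequality gives $\sum_jI(h_j)\le2\sum_jX_j+2t$ with probability at least $1-e^{-t}$. The majority vote $h$ of $h_1,\dots,h_J$ has $I(h)\le\frac2J\sum_jI(h_j)$, which proves the lemma. ∎

Condition on such an $h$. The estimator $\hat R_{\mathrm{Ref}}$ is then unbiased, and we bound the deviations of its three terms.

Since $\mathrm E_U[\ell(hg)]\le R(g)+I(h)$, Lemma 7 and (4) bound the deviation of the unlabeled term by
$$C\Gamma_{n_U}(R(g)+I(h))\le C'\big(\Gamma_{n_U}(R(g))+\Gamma^\circ_{m_L}(0)\big).$$

The positive term averages $\mathbf 1[h=-1](\ell(g)-\ell(-g))$. Let $q=p_P(h=-1)$, so that $\theta_Pq\le I(h)$. These functions have second moment at most $q$. The map $z\mapsto\ell(z)-\ell(-z)$ is 2-Lipschitz and vanishes at zero. By symmetrization and contraction, with features $\mathbf 1[h=-1]\phi$, the expected uniform deviation is at most $CB\sqrt{q/n_P}$. By Talagrand's inequality, the uniform deviation multiplied by $\theta_P$ is at most
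$$C\Big(\sqrt{I(h)(B^2+t)/m_P}+t/m_P\Big)\le C'\,\Gamma^\circ_{m_L}(R^*).$$
The negative term is symmetric. Since $R^*\le R(g)$, Lemma 5 proves (b). ∎

**Corollary 3.** If $n_U\le m_L$, then $m=\bar m=m_L$, and the PN bound of Theorem 1 attains $C\Gamma_m\le C\Lambda$. Otherwise, the PU or NU risk that omits the smaller effective labeled sample attains $C(\Gamma_m+\sqrt{\theta t/n_U})$. The minimum of this bound and the two bounds of Theorem 2 attains $C\Lambda$. The claims on minimizers follow from Lemma 5, applied to (8) and to the deviation bound in part (b). ∎

### A.3 Proof of Theorem 4

Partition $\mathbb R^d$ into $b-1$ regions of positive volume. On region $j$, let $\phi=(\mathbf e_0+\mathbf e_j)/\sqrt2$, where $\mathbf e_0,\dots,\mathbf e_{b-1}$ are orthonormal. We fix a density within each region and treat the regions as points.

Let $k=\lfloor(B^2-10)/8\rfloor\ge B^2/26$. For a set $A$ of at most $k+1$ points, the function $g_A=2\cdot\mathbf 1_A-1$ belongs to $\mathcal G$. Indeed, its weight vector $\sqrt2(2\sum_{j\in A}\mathbf e_j-\mathbf e_0)$ has squared norm at most $8k+10$. Its margins are $\pm1$, so $R(g_A)=I(g_A)$.

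Since $\mathcal G=-\mathcal G$, we may assume $m_N=m_L$. Let $\mathcal B$ satisfy (3). If $F(r)>\theta/100$, there is nothing to prove. Otherwise, take any $s>0$ with $F(r)\le s\le\theta/100$, and put $\rho=r+s$. It suffices to bound $s$ from below.

We describe a distribution by the measures $\mu_P=\theta_Pp_P$ and $\mu_N=\theta_Np_N$. Positive mass not otherwise assigned sits on a point $x^+$, and negative mass not otherwise assigned sits on a point $x^-$. Let $V(\mu,\mu')=\sum_x(\mu(x)-\mu'(x))^2/\mu'(x)$. The Kullback–Leibler divergence is at most the chi-squared divergence, so the laws of the data under two distributions satisfy
$$\mathrm{KL}\le m_PV(\mu_P,\mu_P')+m_NV(\mu_N,\mu'_N)+n_UV(\mu_P+\mu_N,\mu_P'+\mu_N').\tag{9}$$

*Step 1: the terms in $t$.* Let $g=g_{\{x^+\}}$. Consider two distributions under which $R(g)=I(g)=u$, with $u=r$ and $u=r+2s$, respectively. The event $\mathcal B(g)\le r+s$ has probability at least $1-\delta$ under the first and at most $\delta$ under the second. Hence
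$$\mathrm{KL}\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge t/2.$$

First set $\mu_N(x^+)=u$. Then $\mu_P$ does not depend on $u$, and both points have marginal mass at least $\theta/2$. So (9) gives
$$t\le Cs^2(m_L/\rho+n_U/\theta).$$
Observe that $s^2\ge a\rho$ implies both $s\ge\sqrt{ar}$ and $s\ge a$. It follows that $s\ge c\,\Xi(r)$. Since $\rho\le\theta$, we also have $s^2\ge c\rho t/\bar m$.

Next set $\mu_N(x^+)=\mu_P(x^-)=u/2$. Now the marginal does not depend on $u$, so $t\le Cs^2m_H/\rho$. Combining the two constructions,
$$s^2\ge c\rho t/m.\tag{10}$$

*Step 2: reduction to decoding.* For $M\ge2$, take further points $x_{ij}$ with $i\le k$ and $j\le M$. For $S\in[M]^k$, let $g_S$ be $+1$ on $x^+$ and the points $x_{iS_i}$, and $-1$ elsewhere. Suppose we have distributions indexed by $S$, with data laws $Q_S$, under which
$$R(g_{S'})=r+4s\,d_{\mathrm H}(S,S')/k\qquad\text{for all }S',\tag{11}$$
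where $d_{\mathrm H}$ is the Hamming distance.

Let $\hat S$ be any index with $\mathcal B(g_{\hat S})\le r+s$, chosen arbitrarily if there is none. On the event (3), such an index exists and $d_{\mathrm H}(\hat S,S)\le k/4$. So for uniform $S$, decoding to within $k/4$ succeeds with probability at least $0.98$.

If the data instead follow a law $Q_0$ independent of $S$, the success probability is
$$\pi=\Pr[\mathrm{Bin}(k,1/M)\ge3k/4]\le\min\{1/2,M^{-ck}\},$$
where the second bound is Chernoff's. The data-processing inequality gives
$$\max_S\mathrm{KL}(Q_S\|Q_0)\ge0.98\ln(1/\pi)-0.1\ge cB^2\ln M.\tag{12}$$

*Step 3: fixed positive class.* Let $M=\lfloor\theta/(2r+8s)\rfloor\ge10$. By (10), $M\le Cm$, so there are enough points. Set
$$\mu_N(x_{ij})=\begin{cases}r/k&j=S_i,\\(r+4s)/k&j\ne S_i.\end{cases}$$
Then (11) holds. For $Q_0$, give every $x_{ij}$ negative mass $(r+4s)/k$, which leaves at least $\theta/2$ on $x^-$. In (9), the first $V$ vanishes and each of the other two is at most $16s^2/(r+4s)+32s^2/\theta$. Thus (12) yields
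$$s^2\ge c\rho B^2\ln(e+\theta/\rho)/\bar m.\tag{13}$$

*Step 4: fixed marginal.* Let $M=2$. Put masses
$$(\mu_P,\mu_N)=(r/2+2s,\ r/2)/k$$
on $x_{iS_i}$, and the swapped masses on the other point with index $i$. Again (11) holds. For $Q_0$, set all these masses to $(r/2+s)/k$. The marginals coincide, and each of the other two $V$ in (9) is at most $4s^2/\rho$. Hence $s^2\ge c\rho B^2/m_H$. Together with (10) and (13), this gives $s^2\ge c\rho(B^2+t)/m$, so
$$s\ge c\,\Gamma^\circ_m(r).$$

*Step 5: solving (13).* The right side of (13) increases in $\rho$. Using $\rho\ge r$ gives
$$s\ge c\sqrt{rB^2\ln(e+\theta/r)/\bar m}.$$
Using $\rho\ge s$ gives $z\ge c\ln(e+a/z)$, where $z=s\bar m/B^2$ and $a=\theta\bar m/B^2$. Therefore
$$\ln(e+a)\le\ln(e+a/z)+\ln(1+z)\le Cz,$$
that is, $s\ge cB^2\ln(e+\theta\bar m/B^2)/\bar m$. With (10), these two bounds give $s\ge c\,\theta\,\Gamma_{\theta\bar m}(r/\theta)$. Averaging this with the lower bounds of Steps 1 and 4 proves the theorem. ∎
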